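# Limits of finite rank augmented Lagrangians in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Rückmann and Shapiro linked finitely supported augmented Lagrange multipliers to exact finite discretizations of semi-infinite programs. We ask what is gained if point values of the constraints, assumed continuous on a compact index set, are replaced by $m$ arbitrary linear functionals. We bound the duality gap of all such Lagrangians from below. If the constraint functions span a space of dimension $k$, the gap is at least the error of the best discretization with $mk$ points. If the constraints are uniformly $C^r$ in $x\in[0,1]^n$, a multiplier can exist only if the best $N$-point error is $O(N^{-1-r/n})$, and this order is sharp in the worst case. For uniformly quasianalytic constraints on a compact set, a multiplier can exist only if the sharp Lagrangian has a finitely supported one. We also show that the interpolation condition of Rückmann and Shapiro does not suffice for their discretization theorem.

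**Keywords** Semi-infinite programming · Augmented Lagrangian · Duality gap · Discretization · $\varepsilon$-net · Quasianalytic class

**Mathematics Subject Classification (2020)** 90C34 · 90C46

## 1 Introduction

Consider the semi-infinite programming (SIP) problem

$$\operatorname*{Min}_{x\in X} f(x)\quad\text{subject to}\quad g(x,\omega)\le 0,\quad \omega\in\Omega, \tag{1.1}$$

denoted $(P)$. Here $X\subset\mathbb R^n$, the index set $\Omega$ is a nonempty compact metric space, and $g$ is continuous in $\omega$. No convexity is assumed. For background see [5,11,18]. Keeping only the constraints indexed by a finite set $\sigma\subset\Omega$ gives the discretization $(P^\sigma)$. The best error achievable with $N$ points is

$$\Delta_N:=\operatorname{val}(P)-\sup_{|\sigma|\le N}\operatorname{val}(P^\sigma).$$

Rückmann and Shapiro [17] adapted the augmented Lagrangians of [16, Chap. 11] to SIP. Their multiplier has a finite support $\sigma$, and their augmenting function depends only on values on $\sigma$. By [17, Theorem 1], existence of such a multiplier implies $\operatorname{val}(P)=\operatorname{val}(P^\sigma)$, a requirement which they describe as rather strong. Further existence criteria were obtained in [6,8], and Lagrangians with measure multipliers were treated in [9].

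One might hope to avoid this requirement by penalizing averages, Fourier coefficients, derivatives or Galerkin moments. We say that an augmented Lagrangian has *rank $m$* if it depends on the constraint through $m$ linear functionals of any kind. Our results determine how much this freedom can gain.

(i) If the functions $g(x,\cdot)$ span a space of dimension $k$, the duality gap at rank $m$ is at least $\Delta_{mk}$ (Theorem 1). For affine constraints and $n\ge2$ this gives $m(n+1)$ points, and $mn$ can be necessary. For the $n$-dimensional version of [17, Example 1], even a gap of 1 requires a rank exponential in $n$.

(ii) If $X=[0,1]^n$ and the functions $g(\cdot,\omega)$ are uniformly bounded in $C^r$, a multiplier of finite rank forces $\Delta_N=O(N^{-1-r/n})$ (Theorem 2). This order is attained in the worst case, already at rank one.

(iii) If $X$ is compact and the functions $g(\cdot,\omega)$ lie uniformly in a quasianalytic Denjoy–Carleman class, a multiplier of finite rank forces one for the sharp Lagrangian of [17] (Theorem 3). This fails in every non-quasianalytic class, and "sharp" cannot be replaced by "proximal".

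Exact discretization of convex problems under Slater-type conditions is classical [5,18]. The usual error estimates for nonconvex problems are of first or second order in the mesh size [18,19], that is, $N^{-1/d}$ or $N^{-2/d}$ on a $d$-dimensional index set. The rate in (ii) is always better than $1/N$ and needs no smoothness in $\omega$. Exponential lower bounds for point discretizations appear in [20], and Theorem 1 carries bounds of this kind over to arbitrary functionals. The comparison of point values with general linear information is a known theme in approximation theory [13]. We know of no earlier comparison for SIP duality.

Section 2 sets up Lagrangians of finite rank and proves the bound in (i). Section 3 treats smooth and quasianalytic constraints. Section 4 gives the examples, the last of which shows that [17, Theorem 1] needs a stronger hypothesis on the space of perturbations than the one stated there.

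Our bounds do not cover penalties of infinite rank, such as the supremum of the violation over $\Omega$. Nor do they cover the reduction approach, in which the evaluation points move with $x$. We do not determine the best dependence on $m$ in (ii).

## 2 Augmented Lagrange multipliers of finite rank

We assume that $\operatorname{val}(P)$ is finite. Perturbations are taken from a linear space $\mathcal Y$ with the following property.

**(D)** $\mathcal Y$ is a dense subspace of $C(\Omega)$ which contains the constant function $\mathbf 1$ and all functions $g(x,\cdot)$, $x\in X$.

For $y\in\mathcal Y$, let $(P_y)$ be problem (1.1) with $g(x,\omega)+y(\omega)$ in place of $g(x,\omega)$, and let $v(y)$ be its optimal value. Let $\ell=(\ell_1,\dots,\ell_m):\mathcal Y\to\mathbb R^m$ be linear, not necessarily continuous. Let $\alpha:\mathbb R^m\to\mathbb R_+$ be convex with $\alpha(0)=0$. For $\lambda\in\mathbb R^m$ and $\tau\ge0$ put

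$$\mathcal L(x,\lambda,\tau):=\inf_{y\in\mathcal Y}\{f(x)-\langle\lambda,\ell y\rangle+\tau\alpha(\ell y):\ g(x,\cdot)+y\le0\}. \tag{2.1}$$

The dual function is

$$\phi(\lambda,\tau):=\inf_{x\in X}\mathcal L(x,\lambda,\tau)=\inf_{y\in\mathcal Y}\{v(y)-\langle\lambda,\ell y\rangle+\tau\alpha(\ell y)\}.$$

We write $\operatorname{val}(D_\ell)$ for its supremum over $\lambda$ and $\tau$. Taking $y=0$ shows that $\operatorname{val}(D_\ell)\le\operatorname{val}(P)$.

**Definition 1** The vector $\lambda$ is an *augmented Lagrange multiplier of rank $m$* if $\phi(\lambda,\tau)=\operatorname{val}(P)$ for some $\tau\ge0$, that is, if

$$v(y)+\tau\alpha(\ell y)\ge v(0)+\langle\lambda,\ell y\rangle,\quad \forall\,y\in\mathcal Y. \tag{2.2}$$

The multipliers of [17] correspond to $\ell y=y^\sigma$, the restriction of $y$ to $\sigma$. Their Lagrangian is called *sharp* if $\alpha$ is a norm and *proximal* if $\alpha=\|\cdot\|_2^2$. The classical Lagrangian $f(x)+\int g(x,\omega)\,d\mu$, with any finite measure $\mu\ge0$, has rank one: take $\ell y=\int y\,d\mu$, $\lambda=1$ and $\tau=0$. Since $\alpha$ may ignore a coordinate, any linear functional on $\mathcal Y$ can serve as the multiplier at the cost of one unit of rank.

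For given $\lambda$ and $\tau$ define

$$\vartheta(\delta):=\delta\langle\lambda,\ell\mathbf 1\rangle+\tau\alpha(-\delta\,\ell\mathbf 1).$$

This function is convex and vanishes at zero. Hence $\vartheta(\delta)\le\kappa\delta$, for some $\kappa\ge0$, on each bounded interval of $\mathbb R_+$.

**Lemma 1** *There are $q\le m$, a probability measure $\nu$ on $\Omega$, bounded Borel functions $w_1,\dots,w_q$ and a set $\Gamma\subset[-1,1]^q$, all depending only on $\ell$, with the following properties, where $w_c:=\sum_i c_iw_i$.*

*(a) $0\le w_c(\omega)\le m$ for all $c\in\Gamma$ and $\omega\in\Omega$.*

*(b) If $x\in X$, $\delta\ge0$ and $\int w_c\,g(x,\cdot)\,d\nu\le\delta$ for all $c\in\Gamma$, then $\phi(\lambda,\tau)\le f(x)+\vartheta(\delta)$.*

*Proof* Let $\mathcal M$ be the set of probability measures whose restriction to $\mathcal Y$ is a linear combination of $\ell_1,\dots,\ell_m$. If $\mathcal M$ is empty, take $q=1$, $w_1=0$, $\Gamma=\{0\}$ and any $\nu$.

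Otherwise, by (D), $\mathcal M$ spans a space of dimension $q\le m$, in which it is compact. Choose $\mu_1,\dots,\mu_q\in\mathcal M$ maximizing the absolute value of their determinant in that space. By Cramer's rule each $\mu\in\mathcal M$ equals $\sum_i c_i\mu_i$ with $|c_i|\le1$. Let $\Gamma$ be the set of these coefficient vectors, and put $\nu:=q^{-1}\sum_i\mu_i$ and $w_i:=d\mu_i/d\nu$.

Outside a single null set we have $w_i\ge0$, $\sum_i w_i=q$, and $w_c\ge0$ for all $c$ in a countable dense subset of $\Gamma$. Setting all $w_i$ to zero on that null set gives (a).

For (b), let $\mathcal K\subset\mathbb R^m$ be the closure of the cone $\{\ell z:z\in\mathcal Y,\ z\ge0\}$. If $a$ belongs to its dual cone, then $\langle a,\ell\,\cdot\rangle$ is a positive functional, so

$$|\langle a,\ell y\rangle|\le\|y\|_\infty\langle a,\ell\mathbf 1\rangle .$$

This functional is therefore zero or a positive multiple of integration against a member of $\mathcal M$. The hypothesis of (b) thus gives $\langle a,\ell(\delta\mathbf 1-g(x,\cdot))\rangle\ge0$ for all such $a$.

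By the bipolar theorem there are $z_j\ge0$ in $\mathcal Y$ with $\ell z_j\to\ell(\delta\mathbf 1-g(x,\cdot))$. The functions $y_j:=-g(x,\cdot)-z_j$ are admissible in (2.1), and $\ell y_j\to-\delta\,\ell\mathbf 1$. Continuity of $\alpha$ finishes the proof. □

Put $p_\sigma(x):=\max_{\omega\in\sigma}[g(x,\omega)]_+$. Suppose that a nonempty finite set $\sigma$ and a number $\delta\ge0$ satisfy

$$\int w_c\,g(x,\cdot)\,d\nu\le\delta+\max_{\omega\in\sigma}w_c(\omega)g(x,\omega),\quad\forall\,x\in X,\ c\in\Gamma. \tag{2.3}$$

Then Lemma 1 yields

$$\phi(\lambda,\tau)\le f(x)+\vartheta\big(\delta+m\,p_\sigma(x)\big),\quad\forall\,x\in X. \tag{2.4}$$

In particular, $\phi(\lambda,\tau)\le\operatorname{val}(P^\sigma)+\vartheta(\delta)$. In Sect. 3 we construct such sets $\sigma$. In the finite dimensional case a cubature formula is enough.

**Theorem 1** *Suppose that (D) holds and that the functions $g(x,\cdot)$, $x\in X$, span a space of dimension $k\ge1$. Then for every $\ell$ of rank $m$ there is a set $\sigma$ with $|\sigma|\le mk$, depending only on $g$ and $\ell$, such that $\operatorname{val}(D_\ell)\le\operatorname{val}(P^\sigma)$. Consequently,*

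$$\operatorname{val}(P)-\operatorname{val}(D_\ell)\ge\Delta_{mk}.$$

*Proof* The products $w_i\,g(x,\cdot)$ lie in a space of bounded Borel functions of dimension at most $mk$. By Tchakaloff's theorem in the form [2, Corollary 2], there are a set $\sigma$ of at most $mk$ points and weights $\gamma_\omega>0$ such that $\int u\,d\nu=\sum_{\omega\in\sigma}\gamma_\omega u(\omega)$ on this space. If $x$ is feasible for $(P^\sigma)$, then Lemma 1(a) gives $\int w_c\,g(x,\cdot)\,d\nu\le0$ for all $c\in\Gamma$. Apply Lemma 1(b) with $\delta=0$. □

## 3 Smooth and quasianalytic constraints

### 3.1 Constraints of finite smoothness

Inequality (2.3) is one-sided: the largest sampled value has to dominate the mean. The next lemma exploits this. Its proof combines $\varepsilon$-nets [4,10] with a choice of basis related to sensitivity sampling [14]. A two-stage sampling argument in the spirit of [7] avoids the loss of a logarithm.

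We use two known facts. The positivity sets $\{p>0\}$ of a $k$-dimensional space of functions have VC dimension at most $k$ [15]. For a countable class of measurable sets of VC dimension at most $k$, the probability that $j$ independent random points miss some member of measure at least $\varepsilon$ is at most $C_1e^{-c_1j}$, where $C_1,c_1>0$ depend only on $k$ and $\varepsilon$ [4].

**Lemma 2** *Let $\nu$ be a probability measure on $\Omega$ and let $\mathcal U$ be a family of Borel functions with $|u|\le1$. Suppose that there are $K,k,s>0$ such that, for every $t\in(0,1]$, the family splits into at most $Kt^{-s}$ parts with the following property: all members of one part are at uniform distance less than $t$ from a common space of bounded Borel functions of dimension at most $k$. Then for every $N\ge1$ there is a nonempty set $\sigma$ with $|\sigma|\le N$ such that*

$$\int u\,d\nu\le\max_{\omega\in\sigma}u(\omega)+C(K,k,s)\,N^{-1-1/s},\quad\forall\,u\in\mathcal U.$$

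*Proof* All constants below depend only on $K,k,s$. Put $\eta:=N^{-1/s}$ and $\delta:=\eta/N$. It suffices to achieve error $\delta$ with $O(N)$ points. One then rescales $N$, using the fact that a single point gives error at most 2.

Replace each $u$ by $u-\int u\,d\nu+\delta$. Add the constants to the approximating spaces, and keep the letter $k$ for the new bound on their dimension. Now $\int u\,d\nu=\delta$ and $|u|\le3$, and we must find $O(N)$ points which meet every set $\{u>0\}$.

*Step 1: a level for each function.* Let $t$ range over the integer powers of 2, and put

$$a:=4k+1,\qquad \rho_t:=\frac1{4N}\min\{(\eta/t)^{1/2},(\eta/t)^2\}.$$

Summing separately over $t\le\eta$ and $t>\eta$ gives

$$\sum_t t\rho_t\le\frac\delta4\Big(\frac1{1-2^{-1/2}}+2\Big)<2\delta .$$

For $z>0$ we have $z\le\sum_{t<z}t\le2z$. Hence

$$4a\sum_t t\,\nu(u>at)\ge4\int[u]_+\,d\nu=2\int|u|\,d\nu+2\delta>\sum_t t\,\big(\nu(|u|>t)+\rho_t\big).$$

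So for each $u$ we can fix a level $t$ with

$$4a\,\nu(u>at)\ge\nu(|u|>t)+\rho_t. \tag{3.1}$$

The left side is then positive, so $at<3$ and $t<1$. Let $i\ge0$ be the integer for which $\rho:=2^i\rho_t$ satisfies $\rho\le\nu(|u|>t)+\rho_t<2\rho$. Then

$$\nu(|u|>t)\le2\rho,\qquad\nu(u>at)\ge\rho/(4a). \tag{3.2}$$

Group the functions according to $t$, $i$ and the part which contains them at level $t$.

*Step 2: boundedly many points serve one group.* Fix a nonempty group. For each member $u$ choose $p_u$, from a fixed countable dense subset of the approximating space, with $|u-p_u|\le t$. The $p_u$ form a bounded set whose span has dimension $k'\le k$.

Choose members $u_1,\dots,u_{k'}$ for which the absolute determinant of $p_{u_1},\dots,p_{u_{k'}}$ is at least half of its supremum. Every $p_u$ is then a combination of these functions with coefficients in $[-2,2]$. Put

$$E:=\bigcup_{j\le k'}\{|u_j|>t\}.$$

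By (3.2), $\nu(E)\le2k\rho$. Outside $E$ we have $|p_{u_j}|\le2t$ for all $j$, and hence $|u|\le4kt+t=at$ for every member $u$. With $S_u:=\{p_u>t\}$ it follows that

$$\{u>at\}\subset S_u\cap E\subset\{u>0\}.$$

Therefore $\nu(E)\ge\rho/(4a)$, and each $S_u$ has measure at least $\varepsilon:=1/(8ak)$ under the conditional law $\nu(\cdot\mid E)$.

The sets $S_u$ form a countable class of VC dimension at most $k$. Thus $j$ independent points from $\nu(\cdot\mid E)$ meet all of them, except with probability at most $C_1e^{-c_1j}$. In particular, there is a constant $j_0$ such that some $j_0$ points meet all of them.

*Step 3: sampling and repair.* Draw $N$ independent points from $\nu$. Call a group *bad* if the sample misses one of its sets $S_u$. The number $J$ of sample points in $E$ is binomial, and given $J$ these points are independent with law $\nu(\cdot\mid E)$. The group is therefore bad with probability at most

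$$C_1\,\mathbb E\,e^{-c_1J}=C_1\big(1-(1-e^{-c_1})\nu(E)\big)^N\le C_1e^{-c_2N\rho}.$$

Write $z=\eta/t$. For given $t$ and $i$ there are at most $Kt^{-s}=KNz^s$ groups. So the expected number of bad groups is at most

$$C_1KN\sum_z z^s\sum_{i\ge0}\exp\big(-c_3\,2^i\min\{z^{1/2},z^2\}\big).$$

The inner sum is $O(e^{-c_3\sqrt z})$ for $z\ge1$, and $O(1+\log(1/z))$ for $z<1$. Since $z$ runs through a geometric sequence with ratio 2, the double sum is bounded independently of $N$.

Some sample therefore leaves only $O(N)$ bad groups. Adding $j_0$ points for each of them gives the required set. □

For $r>0$ write $r=r_0+\theta$, with an integer $r_0\ge0$ and $0<\theta\le1$. Let $\|h\|_r$ be the maximum of the sup-norms of the derivatives of $h$ of order at most $r_0$ and the $\theta$-Hölder constants of those of order $r_0$.

**Theorem 2** *Suppose that (D) holds, $X=[0,1]^n$, and $\|g(\cdot,\omega)\|_r\le A$ for all $\omega\in\Omega$. There is a constant $C=C(m,n,r)$ such that, for every $\ell$ of rank $m$, all $\lambda,\tau$ and all $N\ge1$,*

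$$\operatorname{val}(P)-\phi(\lambda,\tau)\ge\Delta_N-\vartheta\big(CA\,N^{-1-r/n}\big). \tag{3.3}$$

*In particular, if $(P)$ has an augmented Lagrange multiplier of finite rank, then $\Delta_N=O(N^{-1-r/n})$.*

*Proof* Consider the functions $u=w_c\,g(x,\cdot)/(mA)$, with $x\in X$ and $c\in\Gamma$. They satisfy $|u|\le1$.

Given $t\in(0,1]$, divide $X$ into $O(t^{-n/r})$ equal cubes, so small that on each cube $Q$ the Taylor polynomial of $g(\cdot,\omega)$ of degree $r_0$ at the center $x_Q$ has error at most $At/2$. For $x\in Q$, the function $u$ is then within $t/2$ of the span of the bounded Borel functions

$$w_i\,\partial_x^\beta g(x_Q,\cdot),\qquad i\le q,\quad|\beta|\le r_0 .$$

This span has dimension at most $m\binom{n+r_0}{n}$. Lemma 2 with $s=n/r$ gives (2.3) with $|\sigma|\le N$ and $\delta=CAN^{-1-r/n}$. Now (3.3) follows from (2.4). □

### 3.2 Quasianalytic constraints

Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence. Assume that $X$ is compact and that $g$ extends to $U\times\Omega$, for an open set $U\supset X$, continuously in $\omega$ and smoothly in $x$, with

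$$|\partial_x^\beta g(x,\omega)|\le AB^{|\beta|}\,|\beta|!\,M_{|\beta|}\quad\text{for all }\beta\text{ and all }(x,\omega)\in U\times\Omega. \tag{3.4}$$

The sequence is *quasianalytic* if $\sum_j M_j/((j+1)M_{j+1})=\infty$. The choice $M_j\equiv1$ gives the real analytic case.

We use resolution of singularities in the following form [3, Sect. 4 and Theorem 5.9]. Let $F\not\equiv0$ belong to a quasianalytic Denjoy–Carleman class on a connected open set. Then each point has a neighborhood $W$ for which there is a proper surjective smooth map $\pi:W'\to W$ from a manifold $W'$ such that, in suitable coordinates centered at any point of $W'$, the function $F\circ\pi$ is a monomial times a nowhere vanishing smooth function.

**Lemma 3** *Let $G(z,\omega)$ be Borel in $\omega$, and smooth in $z$ on a neighborhood of a compact set $Z$ in a Euclidean space. Suppose that it satisfies bounds of the form (3.4) there, with a quasianalytic sequence. Then for every probability measure $\nu$ there is a nonempty finite set $\sigma$ such that*

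$$\int G(z,\cdot)\,d\nu\le\max_{\omega\in\sigma}G(z,\omega),\quad\forall\,z\in Z.$$

*Proof* Subtracting the mean, we may assume that $\int G(z,\cdot)\,d\nu\equiv0$. By compactness it suffices to find $\sigma$ for a neighborhood of a given point $z_0$.

Put $F(z):=\int G(z,\cdot)^2\,d\nu$. By the Leibniz rule and the inequality $M_iM_j\le M_{i+j}$, the function $F$ belongs to the same class. If $F$ vanishes near $z_0$, then so does $G(\cdot,\omega)$ for almost every $\omega$, and one point suffices.

Otherwise apply the resolution theorem to $F$ at $z_0$, and fix a point of $W'$. Since $F\ge0$, on a small coordinate cube centered there we have

$$F(\pi(\xi))=\xi^{2\beta}e(\xi),\qquad e>0 .$$

Put $H(\xi,\omega):=G(\pi(\xi),\omega)$. After shrinking the cube, each $\xi$-derivative of $H$ is bounded uniformly in $\omega$.

With the other coordinates fixed, $\|H(\xi,\cdot)\|_{L^2(\nu)}=O(|\xi_i|^{\beta_i})$ as $\xi_i\to0$. Taylor's formula then shows that $\partial_i^jH(\xi,\cdot)=0$ almost everywhere whenever $\xi_i=0$ and $j<\beta_i$. By using a countable dense set of such $\xi$, we can choose a single exceptional null set. Outside it, Taylor's formula with integral remainder, applied to each variable in turn, gives

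$$H(\xi,\omega)=\xi^\beta R(\xi,\omega),$$

where $R$ is bounded, continuous in $\xi$ and Borel in $\omega$.

For $\xi^\beta\ne0$ we have $\int R(\xi,\cdot)\,d\nu=0$ and $\int R(\xi,\cdot)^2\,d\nu=e(\xi)$. By dominated convergence both identities also hold at $\xi=0$. Hence there are nonexceptional indices $\omega_+$ and $\omega_-$ with $R(0,\omega_+)>0>R(0,\omega_-)$. For $\xi$ near $0$, whatever the sign of $\xi^\beta$, we obtain

$$\max\{H(\xi,\omega_+),H(\xi,\omega_-)\}\ge0 .$$

The preimage under $\pi$ of a compact neighborhood of $z_0$ in $W$ is compact, so finitely many such pairs suffice. □

**Theorem 3** *Suppose that (D) holds, $X$ is compact, and (3.4) holds with a quasianalytic sequence. Then for every $\ell$ of finite rank there is a finite set $\sigma$ such that $\operatorname{val}(D_\ell)\le\operatorname{val}(P^\sigma)$. If $(P)$ has an augmented Lagrange multiplier associated with $\ell$, then $\operatorname{val}(P)=\operatorname{val}(P^\sigma)$, and every $\lambda'$ with support $\sigma$ is an augmented Lagrange multiplier for the sharp Lagrangian of [17].*

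*Proof* Apply Lemma 3 to $G((x,c),\omega):=w_c(\omega)g(x,\omega)$ on $Z:=X\times[-1,1]^q$. This gives (2.3) with $\delta=0$, and the first assertion follows from (2.4).

Now let $\phi(\lambda,\tau)=\operatorname{val}(P)$. Since $p_\sigma$ is bounded on $X$, (2.4) gives $f+\kappa p_\sigma\ge\operatorname{val}(P)$ on $X$ for some $\kappa\ge0$. If $x$ is feasible for $(P_y)$, then $p_\sigma(x)\le\|y^\sigma\|_\infty$. Therefore

$$v(y)\ge v(0)-\kappa\|y^\sigma\|_\infty\ge v(0)+\langle\lambda',y^\sigma\rangle-\tau'\|y^\sigma\|$$

for any norm, any $\lambda'$ and all sufficiently large $\tau'$. □

*Remark 1* Lemma 3 also applies to the exponential Lagrangian $f(x)+\tau^{-1}\int(e^{\tau g(x,\omega)}-1)\,d\mu$ with a finite measure $\mu\ge0$ (cf. [9, Sect. 3.5]). Suppose that $X$ is compact and (3.4) holds with $M_j\equiv1$. Taking $G=e^{\tau g}-1$ shows that the infimum of this Lagrangian over $X$ is at most $\operatorname{val}(P^\sigma)$ for some finite $\sigma$.

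## 4 Examples

We take $\mathcal Y=C(\Omega)$ except in Example 6. The first four examples show that Theorems 1–3 are sharp in the senses stated in the introduction.

*Example 1* (the rate in Theorem 2) Let $X=\Omega=[0,1]^n$, and fix a nonzero smooth function $b\ge0$ with compact support in $(0,1)^n$. Given $N$, put $J:=\lceil(N+1)^{1/n}\rceil$ and $b_z(x):=b(Jx-z)$ for $z\in\{0,\dots,J-1\}^n$. Define

$$g(x,\omega):=cJ^{-r}\sum_z b_z(x)b_z(\omega),\qquad f(x):=-\int_\Omega g(x,\omega)\,d\omega .$$

For a small $c>0$ independent of $N$ we have $\|g\|_r\le1$, even jointly in $(x,\omega)$. The point $x=0$ is feasible, $f(0)=0$, and $f+\int g\,d\omega\equiv0$. So $\operatorname{val}(P)=0$, and Lebesgue measure is a multiplier of rank one, with $\vartheta(\delta)=\delta$.

Any $N$ points miss the support of some $b_z$. A maximizer of this $b_z$ is feasible for the corresponding discretization. Hence

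$$\Delta_N\ge cJ^{-r-n}(\max b)\int b\ \ge\ c'N^{-1-r/n},$$

with $c'>0$ independent of $N$. Thus the worst case of $\Delta_N$, over problems with $A=1$ and a probability measure as classical multiplier, has exact order $N^{-1-r/n}$. The extremal problem depends on $N$.

Failure of the Slater condition is not the cause. Add a variable $t\in[-1,1]$ and replace $f,g$ by $f+t$, $g-t$. The problem becomes strictly feasible, and the multiplier and the lower bound are unchanged. Theorem 2 holds for constraints of this form with the same exponent, since one only has to add $w_1,\dots,w_q$ to the approximating spaces.

*Example 2* (non-quasianalytic classes) Suppose that $\sum_i M_i/((i+1)M_{i+1})<\infty$. Let $X=\Omega=[0,1]$, and let $I_1,I_2,\dots$ be disjoint open subintervals. There are nonzero smooth functions $b_j\ge0$, supported in $I_j$, with

$$|b_j^{(i)}|\le2^{-j}\,2^i\,i!\,M_i\quad\text{for all }i .$$

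Indeed, for a nonincreasing summable sequence $a_i>0$, [12, Theorem 1.3.5] gives a nonzero smooth function $b\ge0$, supported in $[0,\sum a_i]$, with $|b^{(i)}|\le2^i/(a_0\cdots a_i)$. Take $a_0=\varepsilon$ and $a_i=\min\{\varepsilon,M_{i-1}/(iM_i)\}$ with $\varepsilon$ small. Then translate $b$ and multiply it by a small constant.

Put $g(x,\omega):=\sum_j b_j(x)b_j(\omega)$ and $f:=-\int_0^1 g\,d\omega$. Then (3.4) holds. As in Example 1, $\operatorname{val}(P)=0$ and Lebesgue measure is a multiplier. Every finite $\sigma$ misses some $I_j$, so $\operatorname{val}(P^\sigma)<0$. Theorem 3 therefore fails in every non-quasianalytic class.

*Example 3* (proximal multipliers) Let $x=(s,z,t)\in[-1,1]^3$, $\Omega=[0,1]$, $f(x):=t$, and

$$g(x,\omega):=z\Big(e^{s\omega}-\int_0^1e^{s\omega'}d\omega'\Big)-t .$$

The data are analytic, $\operatorname{val}(P)=0$, and Lebesgue measure is a multiplier. By Theorem 3 the sharp Lagrangian has a finitely supported multiplier.

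Suppose that the proximal Lagrangian had one, say $\lambda$ with support $\sigma$. Taking $y=-g(x,\cdot)$ in (2.2) gives

$$t+\sum_{\omega\in\sigma}\lambda(\omega)g(x,\omega)+\tau\sum_{\omega\in\sigma}g(x,\omega)^2\ge0 .$$

For fixed $s$, the part linear in $(z,t)$ must vanish. Thus $\sum_\sigma\lambda(\omega)e^{s\omega}=\int_0^1e^{s\omega}d\omega$ for all $s\in[-1,1]$, and $\lambda$ has the same moments as Lebesgue measure. This is contradicted by the polynomial $\prod_{\omega'\in\sigma}(\omega-\omega')^2$.

*Example 4* (the number of points in Theorem 1) Let $X=\mathbb R^n$ with $n\ge2$, and let $u_1,\dots,u_m$ be distinct unit vectors. For each $i$, let $d_{i1},\dots,d_{in}$ be the vertices of a simplex in $u_i^\perp$ with barycenter $0$, and put $a_{ij}:=u_i+\varepsilon d_{ij}$. Consider

$$\operatorname{Min}\ \min_{i\le m}\,(1-\langle u_i,x\rangle)\quad\text{subject to}\quad\langle a_{ij},x\rangle-1\le0,\quad i\le m,\ j\le n .$$

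For small $\varepsilon>0$ the point $u_i$ is feasible, and its active constraints are exactly $(i,1),\dots,(i,n)$. Their gradients are linearly independent.

Put $\ell_iy:=n^{-1}\sum_j y(i,j)$. Averaging the perturbed constraints gives $v(y)\ge-\|\ell y\|_\infty$. So $\operatorname{val}(P)=0$, and $\lambda=0$ is a multiplier of rank $m$.

Now drop the constraint $(i,j)$. Choose $h$ with $\langle a_{ij},h\rangle=1$ and $\langle a_{ij'},h\rangle=0$ for $j'\ne j$. For small $s>0$ the point $u_i+sh$ is feasible and has objective value at most $-s/n$. All $mn$ constraints are therefore needed, while Theorem 1 gives the upper bound $m(n+1)$.

*Example 5* (exponential rank) Let $X=\mathbb R^n$ with $n\ge2$, let $\Omega$ be the unit sphere, and consider

$$\operatorname{Min}\ -x_1^2-\tfrac14\sum_{i\ge2}x_i^2\quad\text{subject to}\quad\langle x,\omega\rangle-1\le0,\quad\omega\in\Omega. \tag{4.1}$$

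For $n=2$ this is [17, Example 1]. Here $\operatorname{val}(P)=-1$. For any finite $\sigma$, the point $e_1+se_2$ is feasible for $(P^\sigma)$ when $s>0$ is small, so $\operatorname{val}(P^\sigma)<-1$. By Theorem 1, every Lagrangian of finite rank has a positive duality gap.

Suppose that this gap is at most 1. Theorem 1 provides $\sigma$ with $|\sigma|\le m(n+1)$ and $\operatorname{val}(P^\sigma)\ge-2$. Points of norm 3 have objective value at most $-9/4$, so they are all infeasible for $(P^\sigma)$. The caps $\{u:\langle u,\omega\rangle>1/3\}$, $\omega\in\sigma$, therefore cover the sphere. Each has normalized measure at most $e^{-n/18}$ [1, Lemma 2.2]. Hence

$$m\ge\frac{e^{n/18}}{n+1}.$$

In place of (D), the paper [17] assumes its condition (C): arbitrary values on any finite set can be interpolated by an element of $\mathcal Y$. The last example shows that this is too weak, both for our results and for [17, Theorem 1].

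*Example 6* (condition (C)) Take (4.1) with $n=2$ and write its objective as $-\|x\|_*^2$, where $\|x\|_*:=(x_1^2+x_2^2/4)^{1/2}$. The function $1-\|u\|_*$ is continuous and positive on $\Omega\setminus\{\pm e_1\}$. We can therefore partition this set into a locally finite family of arcs $I$ whose lengths satisfy

$$0<|I|\le1-\|u\|_*\quad\text{for all }u\in I .$$

Let $\sigma:=\{e_1,-e_1,e_2\}$. Let $\mathcal Y\subset C(\Omega)$ consist of the functions

$$y(\omega)=b_0+\langle b,\omega\rangle+z(\omega),$$

where $z$ is continuous, vanishes on $\sigma$, and has integral zero over every arc $I$. This space contains $\mathbf 1$ and all $g(x,\cdot)$.

It also satisfies (C). The affine part interpolates any values on $\sigma$. Values at finitely many other points can be matched by narrow bumps. Their integrals over the finitely many arcs which they meet can be cancelled by further bumps away from the interpolation points and from $\sigma$.

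Let $x$ be feasible for $(P_y)$ and put $\xi:=x+b$, so that $\langle\xi,\omega\rangle+z(\omega)\le1-b_0$ on $\Omega$. We claim that $\|\xi\|_*\le1-b_0$. If $\xi_2=0$, this follows by taking $\omega=\pm e_1$. Otherwise $u:=\xi/\|\xi\|_2$ lies in an arc $I$, and averaging over $I$ gives

$$1-b_0\ge\|\xi\|_2(1-|I|)\ge\|\xi\|_2\|u\|_*=\|\xi\|_* .$$

The pair $(b_0,b)$ is a linear function of $y^\sigma$. Hence $v(y)\ge-(1+\kappa\|y^\sigma\|_2)^2$ for some constant $\kappa$. With the augmenting function $\alpha=\|\cdot\|_2+\|\cdot\|_2^2$, every $\lambda$ with support $\sigma$ is thus an augmented Lagrange multiplier in the sense of [17]. Yet $\operatorname{val}(P^\sigma)=-\infty$, and by Example 5 no finite discretization is exact.

The proof in [17] identifies the Lagrangians of $(P)$ and $(P^\sigma)$. This step needs nonnegative data on $\sigma$ to be interpolated, at least approximately, by *nonnegative* elements of $\mathcal Y$. That holds for the two spaces $C(\Omega)$ and $\mathbb R^\Omega$ suggested there, so the equality of optimal values remains valid for both. It does not follow from (C) alone.
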